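# Estimates on the tail behaviour of Gaussian multilinear forms. Latała's upper bound with constant one.

Claude

*Autonomous unpublished manuscript*

*Summary:* Latała bounded the moments of a multilinear form of $d$ independent standard Gaussian vectors by a sum of partition norms of its coefficients, multiplied by a constant depending on $d$. We prove that for even moments this constant can be taken equal to 1 in every order. We deduce a tail estimate with the exact Gaussian exponent and no constant depending on $d$. We also study the best constants in the version of the theorem where a maximum replaces the sum. In the moment estimate the best constant is $(d/\log d)^{d/2}$, up to a factor $C^d$. In the tail estimate it grows exponentially in $d$.

## 1. Introduction. Formulation of the main results.

Let $G_j=(g_j(1),\dots,g_j(n_j))$, $1\le j\le d$, be independent standard Gaussian vectors, and let $A=(a(i_1,\dots,i_d))$ be a non-zero real array. We study the moments and the tail distribution of

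$$
Y=\langle A,G_1\otimes\cdots\otimes G_d\rangle=\sum_{i_1,\dots,i_d}a(i_1,\dots,i_d)\,g_1(i_1)\cdots g_d(i_d). \tag{1.1}
$$

Our question is how the estimates depend on the order $d$.

Write $[d]=\{1,\dots,d\}$, and let $|v|$ denote the Euclidean norm of an array $v$. For a partition $\pi$ of $[d]$ into $|\pi|$ non-empty blocks put

$$
\|A\|_\pi=\sup\Big\{\Big\langle A,\bigotimes_{B\in\pi}v_B\Big\rangle\colon\ v_B\in\bigotimes_{j\in B}R^{n_j},\ |v_B|\le1\Big\},
\tag{1.2}
$$

and define

$$
\alpha_s=\max_{|\pi|=s}\|A\|_\pi,\qquad \Lambda(u)=\Lambda_A(u)=\sum_\pi u^{|\pi|}\|A\|_\pi. \tag{1.3}
$$

Latała [5] proved that

$$
C(d)^{-1}\Lambda(\sqrt p)\le\|Y\|_p\le C(d)\Lambda(\sqrt p),\qquad p\ge2. \tag{1.4}
$$

Major [8], who questioned a step of the original argument, gave a detailed proof of the upper bound in the form

$$
\|Y\|_{2M}\le K(d)\max_{1\le s\le d}M^{s/2}\alpha_s,\qquad M=1,2,\dots, \tag{1.5}
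$$

$$
P(|Y|>x)\le L(d)\exp\Big\{-\frac1{L(d)}\min_{1\le s\le d}\Big(\frac x{\alpha_s}\Big)^{2/s}\Big\},\qquad x>0. \tag{1.6}
$$

From now on $K(d)$ and $L(d)$ denote the smallest constants for which these inequalities hold for all arrays of order $d$.

Other proofs of (1.4) were found by Lehec [7] and Aden-Ali [2]. The theorem was extended to general polynomials by Adamczak and Wolff [1], to symmetric variables with regular moment growth by Meller [9], and to arbitrary Banach spaces by Zhao [12]. All these results contain constants depending on the order. The proofs of (1.4) just cited use induction on $d$. At each step they estimate the supremum of a Gaussian process, and a factor is lost.

Our main result states that the upper bound needs no such factor. Throughout, $g$ is a standard normal random variable.

**Theorem 1.** *For all $d\ge1$ and $M=1,2,\dots$ the random variable (1.1) satisfies*

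$$
EY^{2M}\le\prod_{l=1}^M\Lambda\big(\sqrt{2l-1}\big)^2. \tag{1.7}
$$

*In particular,*

$$
\|Y\|_{2M}\le\|g\|_{2M}\sum_\pi(2M-1)^{(|\pi|-1)/2}\|A\|_\pi\le\Lambda\big(\sqrt{2M-1}\big). \tag{1.8}
$$

*Moreover, for all $u>0$ and $t>0$,*

$$
P(|Y|\ge\Lambda(u))\le e^{(1-u^2)/2},\qquad
P\Big(Y\ge\sum_\pi(2t)^{|\pi|/2}\|A\|_\pi\Big)\le e^{-t}. \tag{1.9}
$$

*Remark 1.* For real $p\ge2$, relation (1.8) gives $\|Y\|_p\le\Lambda(\sqrt{p+1})$. The second inequality in (1.9) is an analogue, in every order, of the inequality of Laurent and Massart [6] for quadratic forms.

*Remark 2.* For every fixed $d$ and $M$ the ratio of the two sides of (1.7) can be arbitrarily close to 1. The coefficient $1/2$ of $u^2$ in (1.9) cannot be increased for any $d$. The individual terms of the sum are also nearly optimal. Indeed, if an estimate
$$\|Y\|_{2M}\le\sum_\pi c_\pi(2M)^{|\pi|/2}\|A\|_\pi,\qquad c_\pi\ge0,$$
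holds for all $A$ and $M$, then $c_\pi\ge e^{-|\pi|/2}$, while Theorem 1 allows $c_\pi=1$. These statements are proved in Section 5.

*Remark 3.* The constant in the lower bound of (1.4) cannot be independent of $d$. For $Y=g_1(1)\cdots g_d(1)$ we have $\|Y\|_2=1$, although $\|A\|_\pi=1$ for all $\pi$.

The estimates of Theorem 1 can be summed over all orders. This gives a result for functions which need not be polynomials.

**Corollary.** *Let $f$ be a non-constant square integrable function of a standard Gaussian vector $G$ in $R^n$. Write its expansion in Wick (Hermite) polynomials as $f-Ef=\sum_{d\ge1}\langle A_d,:\!G^{\otimes d}\!:\rangle$, and put $\Lambda_f(u)=\sum_{d\ge1}d^{d/2}\Lambda_{A_d}(u)$. Then (1.7) holds with $f-Ef$ and $\Lambda_f$ in place of $Y$ and $\Lambda$. So does the first inequality of (1.9), whenever $\Lambda_f(u)<\infty$.*

The sum over partitions is essential in Theorem 1. Our second result measures the cost of replacing it by a maximum.

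**Theorem 2.** *There are universal constants $c,C>0$ such that for all $d\ge2$ the best constants in (1.5) and (1.6) satisfy*

$$
\Big(\frac{c\,d}{\log d}\Big)^{d/2}\le K(d)\le\Big(\frac{C\,d}{\log d}\Big)^{d/2}, \tag{1.10}
$$

$$
c\cdot1.1^d\le L(d)\le8\cdot9^{d/3}. \tag{1.11}
$$

Thus $K(d)^{2/d}$ is of order $d/\log d$, while $L(d)$ is only exponential in $d$. We do not determine the exact exponential rate of $L(d)$. The letters $c$ and $C$ denote positive universal constants which may change from one formula to another.

The upper bounds will be reduced to the following two statements.

**Theorem 1A.** *For every $d\ge1$ and every even integer $p\ge2$,*

$$
EY^p\le\Lambda\big(\sqrt{p-1}\big)^2\,EY^{p-2}. \tag{1.12}
$$

**Theorem 2A.** *Let $d\ge2$ and $q\ge1$, and assume that $\alpha_s\le(d/q)^{s/2}$ for all $1\le s\le d$. Then, with a universal constant $C$,*

$$
P\big(|Y|>(Cd/\log d)^{d/2}\big)\le e^{-q}. \tag{1.13}
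$$

*The deduction of Theorem 1 from Theorem 1A.* Iterating (1.12) gives (1.7). The function $\Lambda(u)/u$ is non-decreasing, and $Eg^{2M}=\prod_{l\le M}(2l-1)$. These two facts yield (1.8).

The first inequality in (1.9) is trivial for $u<1$. For $u\ge1$ choose $M$ with $2M-1\le u^2<2M+1$. Markov's inequality, (1.7) and the monotonicity of $\Lambda(u)/u$ give

$$
P(|Y|\ge\Lambda(u))\le\prod_{l=1}^M\frac{2l-1}{u^2}=e^{-\chi(u^2)},\qquad\text{where }\ \chi(w)=\sum_{l\ge1}\log_+\frac w{2l-1}.
$$

We have $\chi(1)=0$. On the interval $[2M-1,2M+1]$ the function $\chi$ is concave, and its increment is $M\log\frac{2M+1}{2M-1}\ge1$. Hence $\chi(w)\ge(w-1)/2$ at the odd integers, and by concavity for all $w\ge1$.

The second inequality in (1.9) follows from the first, because $Y$ is symmetric and $\sqrt e<2$. ∎

*The deduction of the upper bounds in Theorem 2.* Fix $M$ and normalize $A$ so that $\max_sM^{s/2}\alpha_s=1$. Let $D=(Cd/\log d)^{d/2}$ be the level in (1.13). For $v\ge1$ the array $v^{-d/2}A$ satisfies the condition of Theorem 2A with $q=Mdv$. Thus $P(|Y|>Dv^{d/2})\le e^{-Mdv}$. With $N=Md$ we obtain

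$$
E(Y/D)^{2M}\le1+\int_1^\infty Nv^{N-1}e^{-Nv}\,dv\le1+\frac{N!}{N^N}\le2.
$$

This proves the upper bound in (1.10).

For (1.11) put $w=\min_s(x/\alpha_s)^{1/s}$, so that $\alpha_s\le xw^{-s}$. Since $s^{1/s}\le3^{1/3}$ for all positive integers $s$, the number of partitions with $s$ blocks is at most $s^d/s!\le3^{ds/3}/s!$. For $u=\frac12\,3^{-d/3}w$ it follows that

$$
\Lambda(u)\le x\sum_{s\ge1}\frac{2^{-s}}{s!}<x.
$$

By (1.9), $P(|Y|>x)\le\sqrt e\,\exp\{-w^2/(8\cdot9^{d/3})\}$, as required. ∎

Section 2 contains the proofs of Theorem 1A and the Corollary. It uses no chaining and no induction on $d$. Section 3 collects three lemmas on Gaussian smoothing, and Theorem 2A is proved with their help in Section 4. Section 5 contains the examples behind Remark 2 and the lower bounds of Theorem 2.

Several of the tools have a history. Moment recursions obtained by Gaussian integration by parts are familiar from the Malliavin–Stein method, see for instance [10]. Here we integrate by parts in all $d$ vectors at once, and then bound the resulting derivatives by moments of $Y$ itself. The decoupling identity used for the Corollary is classical, cf. [4]. Gaussian smoothing was applied to this problem, in different ways, in [5] and [2]. The recursion of Section 4 is modelled on the iterated logarithmic Laplace transforms that define the Parisi functional [11].

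## 2. The application of an integration by parts argument.

Put $\mathcal X=R^{n_1}\times\cdots\times R^{n_d}$ and $G=(G_1,\dots,G_d)$. We also regard $Y$ as the function $Y(x)=\langle A,x_1\otimes\cdots\otimes x_d\rangle$ on $\mathcal X$. For a smooth function $f$ on $\mathcal X$ and $B\subset[d]$ let

$$
\partial_Bf=\Big(\Big[\prod_{j\in B}\frac\partial{\partial x_j(i_j)}\Big]f\Big)_{(i_j,\,j\in B)}.
$$

This array contains one differentiation in each of the vectors $x_j$, $j\in B$. For $B=\emptyset$ it is $f$ itself.

For smooth functions $U\colon\mathcal X\to R$ and $\varphi\colon R\to R$, Faà di Bruno's formula states that

$$
\partial_{[d]}\varphi(U)=\sum_\pi\varphi^{(|\pi|)}(U)\bigotimes_{B\in\pi}\partial_BU. \tag{2.1}
$$

Indeed, each new differentiation either acts on $\varphi^{(|\pi|)}(U)$ and opens a new block, or acts on one factor $\partial_BU$ and enlarges that block.

We write $(r)_k=r(r-1)\cdots(r-k+1)$ and $\nu_r=E|g|^r$. Recall that $\nu_{r+1}=r\nu_{r-1}$ for $r\ge1$.

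**Lemma 2.1.** *For every integer $p\ge2$,*

$$
EY^p=\sum_{\pi\colon|\pi|\le p-1}(p-1)_{|\pi|}\,E\Big[Y^{p-1-|\pi|}\Big\langle A,\bigotimes_{B\in\pi}\partial_BY\Big\rangle\Big]. \tag{2.2}
$$

*Proof.* The variables $g_1(i_1),\dots,g_d(i_d)$ are distinct coordinates of $G$. Integrating by parts once in each of them, we get $E[Yf(G)]=E\langle A,\partial_{[d]}f(G)\rangle$ for every polynomial $f$. Take $f=Y^{p-1}$ and apply (2.1). ∎

The next lemma bounds the derivatives in (2.2). Its constant does not depend on the size of $B$, and this is why the order $d$ disappears from Theorem 1.

**Lemma 2.2.** *Let $B\subset[d]$ be non-empty, and let $r\ge0$ and $k\ge1$ be integers with $r+k\ge2$. Then*

$$
E\big[|Y|^r|\partial_BY|^k\big]\le\frac{\nu_r}{\nu_{r+k}}\,E|Y|^{r+k}. \tag{2.3}
$$

*Proof.* Fix $j\in B$ and put $\sigma=|\partial_{\{j\}}Y|$. Neither $\sigma$ nor $\partial_BY$ depends on $G_j$. Given the other vectors, $Y$ is a centered normal variable with variance $\sigma^2$. Hence

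$$
E\big[|Y|^r|\partial_BY|^k\big]=\nu_rE\big[\sigma^r|\partial_BY|^k\big],\qquad E|Y|^{r+k}=\nu_{r+k}E\sigma^{r+k}.
$$

The products $\prod_{l\in B}g_l(i_l)$ are orthonormal, so

$$
|\partial_BY|^2=E(Y^2\mid G_l,\ l\notin B)=E(\sigma^2\mid G_l,\ l\notin B).
$$

As $r+k\ge2$, Jensen's inequality gives $E|\partial_BY|^{r+k}\le E\sigma^{r+k}$. Hölder's inequality now yields $E[\sigma^r|\partial_BY|^k]\le E\sigma^{r+k}$, and (2.3) follows. ∎

*The proof of Theorem 1A.* For $p=2$ we have $EY^2=|A|^2=\alpha_1^2\le\Lambda(1)^2$. Let $p\ge4$ be even, and put

$$
\mu_r=\frac{E|Y|^r}{\nu_r}=E|\partial_{\{1\}}Y|^r.
$$

These numbers are positive, because $A\ne0$.

If $|\pi|=k$, then by (1.2) and the inequality between the geometric and arithmetic means,

$$
\Big|\Big\langle A,\bigotimes_{B\in\pi}\partial_BY\Big\rangle\Big|\le\|A\|_\pi\prod_{B\in\pi}|\partial_BY|\le\frac{\|A\|_\pi}k\sum_{B\in\pi}|\partial_BY|^k.
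$$

Insert this in (2.2) and apply Lemma 2.2 with $r=p-1-k$. We obtain

$$
\nu_p\mu_p\le\mu_{p-1}\sum_{\pi\colon|\pi|\le p-1}e_{|\pi|}\|A\|_\pi,\qquad\text{where }\ e_k=(p-1)_k\,\nu_{p-1-k}. \tag{2.4}
$$

Here $e_1=\nu_p$. By the Schwarz inequality, $\nu_r^2\le\nu_{r-1}\nu_{r+1}=r\nu_{r-1}^2$. Hence, for $1\le k\le p-2$,

$$
\frac{e_{k+1}}{e_k}=\frac{(p-1-k)\nu_{p-2-k}}{\nu_{p-1-k}}=\frac{\nu_{p-k}}{\nu_{p-1-k}}\le\sqrt{p-k}\le\sqrt{p-1}.
$$

Therefore $e_k\le\nu_p(p-1)^{(k-1)/2}$, and (2.4) gives

$$
\frac{\mu_p}{\mu_{p-1}}\le\frac{\Lambda(\sqrt{p-1})}{\sqrt{p-1}}.
$$

The $\mu_r$ are the moments of a non-negative random variable, so $\mu_{p-1}/\mu_{p-2}\le\mu_p/\mu_{p-1}$. Consequently,

$$
\frac{EY^p}{EY^{p-2}}=(p-1)\frac{\mu_p}{\mu_{p-2}}\le(p-1)\Big(\frac{\mu_p}{\mu_{p-1}}\Big)^2\le\Lambda\big(\sqrt{p-1}\big)^2.\qquad∎
$$

*The proof of the Corollary.* Fix $d$ and represent $G$ as $d^{-1/2}(G_1+\dots+G_d)$, with independent standard Gaussian vectors $G_j$ in $R^n$. For $z_1,\dots,z_d\in R^n$ and $z=d^{-1/2}\sum_jz_j$ we have

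$$
E\Big(\prod_{j=1}^de^{\langle z_j,G_j\rangle-|z_j|^2/2}\,\Big|\,G\Big)=e^{\langle z,G\rangle-|z|^2/2}.
$$

The right-hand side is the generating function of the Wick polynomials. Differentiating once in each $z_j$ at the origin, we get

$$
\langle A_d,:\!G^{\otimes d}\!:\rangle=d^{d/2}E\big(\langle A_d,G_1\otimes\cdots\otimes G_d\rangle\mid G\big).
$$

The inequalities of Minkowski and Jensen together with (1.7) give the first bound below, and Hölder's inequality for the sum over $d$ gives the second:

$$
\|f-Ef\|_{2M}\le\sum_{d\ge1}\prod_{l=1}^M\Big(d^{d/2}\Lambda_{A_d}\big(\sqrt{2l-1}\big)\Big)^{1/M}\le\prod_{l=1}^M\Lambda_f\big(\sqrt{2l-1}\big)^{1/M}.
$$

The passage to the infinite series is justified by Fatou's lemma, applied along an almost surely convergent sequence of partial sums. The deduction of the first inequality in (1.9) used only (1.7) and the monotonicity of $\Lambda(u)/u$, so it also applies to $\Lambda_f$. ∎

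## 3. Some results about Gaussian smoothing.

Counting the terms in Theorem 1 gives only $K(d)\le(Cd/\log d)^d$. To halve the exponent we shall replace the test function $Y^{p-1}$ of Section 2 by one whose logarithmic derivatives are controlled in the square sum over all blocks $B$. Its construction needs three lemmas.

For a bounded measurable function $f$ on $\mathcal X$ and $t>0$ put $H_tf(x)=Ef(x+\sqrt t\,G)$. The function $H_tf$ is smooth, and each of its derivatives is bounded.

**Lemma 3.1.** *For every bounded measurable $f$, all $t>0$ and all $x\in\mathcal X$,*

$$
\sum_{\emptyset\ne B\subset[d]}t^{|B|}\,|\partial_BH_tf(x)|^2\le\operatorname{Var}f(x+\sqrt t\,G).
$$

*Proof.* Differentiation of the Gaussian density gives

$$
t^{|B|/2}\partial_BH_tf(x)=E\Big[f(x+\sqrt t\,G)\bigotimes_{j\in B}G_j\Big].
$$

The products $\prod_{j\in B}g_j(i_j)$, taken over all non-empty $B$ and all indices, are centered and orthonormal. The claim is Bessel's inequality for this system. ∎

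**Lemma 3.2.** *Let $\psi\colon\mathcal X\to[0,1]$ be measurable, let $a,t>0$, and put $\varphi=a^{-1}\log H_te^{a\psi}$. Then for all $x\in\mathcal X$,*

$$
\sum_{\emptyset\ne B\subset[d]}t^{|B|}\,|\partial_BH_t\varphi(x)|^2\le\frac2a.
$$

*Proof.* Fix $x$ and put $\rho=e^{a\psi(x+\sqrt tG)}/H_te^{a\psi}(x)$. Then $E\rho=1$ and $0\le\rho\le e^a$. The vector $v=E[\rho G]$ equals $a\sqrt t\,\nabla\varphi(x)$. By Jensen's inequality,

$$
|v|^2=E[\rho\langle v,G\rangle]\le\log E\big[\rho e^{\langle v,G\rangle}\big]\le a+\frac{|v|^2}2.
$$

Hence $|\nabla\varphi|^2\le2/(at)$ everywhere. The Gaussian Poincaré inequality, $\operatorname{Var}F(G)\le E|\nabla F(G)|^2$, now gives $\operatorname{Var}\varphi(x+\sqrt t\,G)\le2/a$. It remains to apply Lemma 3.1. ∎

The third lemma is an elementary case of the anti-concentration of polynomials, cf. [3].

**Lemma 3.3.** *For all $x\in\mathcal X$ and $t>0$,*

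$$
P\big(|Y(x+\sqrt t\,G)|\ge e^{-4d}|Y(x)|\big)\ge\tfrac12.
$$

*Proof.* For every real $b$ and $0<\varepsilon<1$ we have $P(|1+bg|\le\varepsilon)\le2\varepsilon$. This is trivial if $b=0$ or $\varepsilon\ge1/2$. In the remaining case it holds because the density of $bg$ is at most 1 outside $[-1/2,1/2]$. Integration gives $E\log_+(1/|1+bg|)\le2$.

We may assume that $Y(x)\ne0$. Let $Y_j$ be the value of $Y$ after $x_l$ has been replaced by $x_l+\sqrt t\,G_l$ for all $l\le j$. Given $G_1,\dots,G_{j-1}$ with $Y_{j-1}\ne0$, the ratio $Y_j/Y_{j-1}$ is distributed as $1+bg$ for some $b$. So all $Y_j$ are almost surely non-zero, and $E\log_+(|Y_0|/|Y_d|)\le2d$. Markov's inequality completes the proof. ∎

## 4. The proof of Theorem 2A.

Let $\tau>0$ be such that $P(|Y|\ge\tau)\ge e^{-q}$. It is enough to show that $\tau\le(Cd/\log d)^{d/2}$. We construct a smooth weight under which $|Y|$ is often large, and then bound the weighted mean of $|Y|$ by integration by parts.

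*The construction of the weight.* Put $h=\log d$, $\theta=3/2$, and

$$
q_i=4q\,e^{-h(\theta^i-1)},\qquad t_i=\theta^{-i},\qquad i=0,1,\dots.
$$

Let $N\ge1$ be the first index with $q_N\le1$. Let $\psi_N$ be the indicator function of the set $\Gamma=\{x\colon|Y(x)|\ge e^{-4d}\tau\}$. For $i=N-1,\dots,0$ define successively

$$
\begin{aligned}
\varphi_i&=q_{i+1}^{-1}\log H_{t_i}e^{q_{i+1}\psi_{i+1}},\\
U_i&=(q_i-q_{i+1})\,H_{t_i}\varphi_i,\\
\psi_i&=q_i^{-1}\big(U_i+\log H_{2t_i}e^{q_{i+1}\psi_{i+1}}\big).
\end{aligned}\tag{4.1}
$$

Jensen's inequality gives

$$
H_{2t_i}\psi_{i+1}\le H_{t_i}\varphi_i\le q_{i+1}^{-1}\log H_{2t_i}e^{q_{i+1}\psi_{i+1}},
$$

and $\psi_i$ is a convex combination of the last two functions. Thus all $\psi_i$ take values in $[0,1]$, and

$$
H_{2t_i}\psi_{i+1}\le\psi_i\le q_{i+1}^{-1}\log H_{2t_i}e^{q_{i+1}\psi_{i+1}}. \tag{4.2}
$$

By Lemma 3.2 we have, at every point of $\mathcal X$,

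$$
\sum_{B\ne\emptyset}t_i^{|B|}|\partial_BU_i|^2\le\frac{2q_i^2}{q_{i+1}}=8qd\,e^{-h\theta^i/2}. \tag{4.3}
$$

Let $W$ be a standard Brownian motion in $\mathcal X$. Put $T_0=1$, $T_{i+1}=T_i+2t_i$ and $X_i=W(T_i)$. Note that $T_N\le7$. Our weight is

$$
\Omega=\exp\Big\{\sum_{i<N}U_i(X_i)\Big\}.
$$

*A lower bound for the weighted mean.* Let $Q$ be the probability measure with density $Z^{-1}\Omega e^{q_N\psi_N(X_N)}$, where $Z$ is the normalizing constant. By (4.1) and backward induction,

$$
E\big(\Omega e^{q_N\psi_N(X_N)}\mid X_0,\dots,X_i\big)=\exp\Big\{\sum_{l<i}U_l(X_l)+q_i\psi_i(X_i)\Big\}.
$$

Hence $Z=Ee^{q_0\psi_0(X_0)}$. Under $Q$ the law of $X_0$ is the standard Gaussian law reweighted by $e^{q_0\psi_0}$. The conditional law of $X_{i+1}$ given $X_0,\dots,X_i$ is the law $N(X_i,2t_iI)$ reweighted by $e^{q_{i+1}\psi_{i+1}}$.

Every bounded random variable $F$ satisfies $E[Fe^F]/Ee^F\ge\log Ee^F$, since relative entropy is non-negative. Together with the second inequality in (4.2), this gives

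$$
Q(X_N\in\Gamma)=E_Q\psi_N(X_N)\ge\dots\ge E_Q\psi_0(X_0)\ge q_0^{-1}\log Z.
$$

By the first inequality in (4.2) and Lemma 3.3, we have $\psi_0\ge H_{T_N-1}\psi_N\ge1/2$ on the set $\{|Y|\ge\tau\}$. Hence $Z\ge e^{-q}e^{q_0/2}=e^q$, and so $Q(X_N\in\Gamma)\ge1/4$. Since $1\le e^{q_N\psi_N}\le e$, it follows that

$$
E\big[\Omega\,|Y(X_N)|\big]\ge e^{-4d}\tau\,\frac Z{4e}\ge\frac{e^{-4d}\tau}{4e}\,E\Omega. \tag{4.4}
$$

*An upper bound for the weighted mean.* Put $T=T_N+1\le8$, and let $S(x)$ be the sign of $Y(x)$. The process $Y(W(t))$ is a martingale, so

$$
E\big[\Omega\,|Y(X_N)|\big]\le E\big[\Omega\,Y(W(T))\,S(W(T))\big]. \tag{4.5}
$$

For $z\in\mathcal X$ apply the Cameron–Martin formula with the drift $tz$, and then integrate out $W(T)-W(T_N)$. This gives

$$
E\Big[e^{\langle z,W(T)\rangle-T|z|^2/2}\,\Omega\,S(W(T))\Big]=E\Big[H_1S(X_N+Tz)\exp\Big\{\sum_{i<N}U_i(X_i+T_iz)\Big\}\Big].
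$$

Apply $\partial_{[d]}$ in the variable $z$ at $z=0$, and take the scalar product with $A$. Differentiation under the expectation is allowed, because $S$ is bounded and the functions $U_i$ and $H_1S$ are bounded together with their derivatives.

The left-hand side becomes the right-hand side of (4.5). To describe the other side, put

$$
u_B=\sum_{i<N}T_i^{|B|}\partial_BU_i(X_i),\qquad v_B=T^{|B|}\partial_BH_1S(X_N).
$$

By the product rule and (2.1), the right-hand side becomes

$$
E\Big[\Omega\sum_{J\subset[d]}\ \sum_{\pi'}\Big\langle A,v_J\otimes\bigotimes_{B\in\pi'}u_B\Big\rangle\Big],
$$

where $\pi'$ runs over the partitions of $[d]\setminus J$.

We have $|v_\emptyset|\le1$, and $\|A\|_\pi\le(d/q)^{|\pi|/2}$ by assumption. Therefore, with $w_B=\sqrt{d/q}\,(|u_B|+|v_B|)$,

$$
E\big[\Omega\,|Y(X_N)|\big]\le E\Big[\Omega\sum_\pi\prod_{B\in\pi}w_B\Big]. \tag{4.6}
$$

*The summation over partitions.* Let $k\ge1$. By Minkowski's inequality, (4.3) and Lemma 3.1 applied to $S$,

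$$
\Big(\sum_{|B|=k}w_B^2\Big)^{1/2}\le8^k\sqrt{\frac dq}\,\Big(1+\sqrt{8qd}\sum_{i\ge0}\theta^{ik/2}e^{-h\theta^i/4}\Big).
$$

The inequality $y^k/k!\le e^y$ gives $\theta^{ik}\le k!\,(4/h)^ke^{h\theta^i/4}$. We use it for every term of the series, and with $i=0$ also for the term 1. Since $h\ge\log2$, the series $\sum_ie^{-h\theta^i/8}$ is bounded by a universal constant. Thus, with a universal constant $C_1$,

$$
\sum_{|B|=k}w_B^2\le C_1d^2\,k!\,(256/h)^k.
$$

Put $b_k=d\,k!\,(512/h)^k$. Then $\sum_{B\ne\emptyset}w_B^2/b_{|B|}\le C_1d$, and consequently

$$
\sum_\pi\prod_{B\in\pi}\frac{w_B^2}{b_{|B|}}\le\prod_{B\ne\emptyset}\Big(1+\frac{w_B^2}{b_{|B|}}\Big)\le e^{C_1d}.
$$

The sum $\sum_{|\pi|=s}\prod_{B\in\pi}|B|!$ counts the partitions of $[d]$ into $s$ linearly ordered blocks, so it equals $\frac{d!}{s!}\binom{d-1}{s-1}$. Hence

$$
\sum_\pi\prod_{B\in\pi}b_{|B|}=\Big(\frac{512}h\Big)^dd!\sum_{s=1}^d\frac{d^s}{s!}\binom{d-1}{s-1}\le\Big(\frac{1024\,e\,d}h\Big)^d.
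$$

By the Schwarz inequality, the last two estimates give the non-random bound

$$
\sum_\pi\prod_{B\in\pi}w_B\le\Big(\frac{Cd}{\log d}\Big)^{d/2}.
$$

Comparing (4.4) with (4.6), we get $\tau\le4e^{4d+1}(Cd/\log d)^{d/2}$. Theorem 2A follows after enlarging $C$. ∎

## 5. Examples. The proof of the lower bounds.

Fix $n\ge1$. Let the coordinates of $G_j$ be indexed by the pairs $(B,i)$ with $j\in B\subset[d]$ and $1\le i\le n$. For non-empty $B\subset[d]$ put

$$
\xi_B=n^{-1/2}\sum_{i=1}^n\prod_{j\in B}g_j(B,i).
$$

These variables are independent. By the central limit theorem they converge jointly in law, as $n\to\infty$, to independent standard normal variables $\eta_B$.

For a partition $\pi$ let $A^\pi$ be the coefficient array of the form $\prod_{B\in\pi}\xi_B$. Write $\pi\preceq\pi'$ if every block of $\pi$ is contained in a block of $\pi'$. We claim that

$$
\|A^\pi\|_{\pi'}\le1\ \text{ for all }\pi',\qquad\|A^\pi\|_{\pi'}\le n^{-1/2}\ \text{ unless }\pi\preceq\pi'. \tag{5.1}
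$$

The first bound holds because $|A^\pi|=1$. For the second, choose a block $I\in\pi'$ that splits some block of $\pi$. The norm $\|A^\pi\|_{\pi'}$ is at most the operator norm of $A^\pi$, viewed as a matrix with row indices from $I$ and column indices from $[d]\setminus I$. This matrix is a tensor product over $B\in\pi$. Its factor corresponding to $B$ has norm $n^{-1/2}$ if $I$ splits $B$, and norm 1 otherwise. This proves (5.1).

*The proof of the statements in Remark 2.* For $Y=\xi_{[d]}$ we have $\Lambda(u)\to u$ by (5.1), and $Y$ converges in law to $g$. The right-hand side of (1.7) tends to $Eg^{2M}$, while $\liminf EY^{2M}\ge Eg^{2M}$. So the ratio of the two sides tends to 1. Since $\log P(|g|>u)\sim-u^2/2$, the same example shows that the coefficient of $u^2$ in (1.9) is optimal.

Now apply an estimate with coefficients $c_{\pi'}$ to the array $A^\pi$, and let $n\to\infty$. By (5.1),

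$$
\|g\|_{2M}^{|\pi|}\le\sum_{\pi'\succeq\pi}c_{\pi'}(2M)^{|\pi'|/2}.
$$

Divide by $(2M)^{|\pi|/2}$ and let $M\to\infty$. Since $\|g\|_{2M}\sim\sqrt{2M/e}$, we get $c_\pi\ge e^{-|\pi|/2}$. ∎

*The proof of the lower bounds in Theorem 2.* Fix $1\le s\le d$, and take $A=\sum_{|\pi|=s}A^\pi$. Let $m$ be the number of terms in this sum. By (5.1) and the triangle inequality, as $n\to\infty$,

$$
\alpha_r\le m\ \text{ for }r<s,\qquad\limsup\alpha_s\le1,\qquad\alpha_r\to0\ \text{ for }r>s. \tag{5.2}
$$

The corresponding variable $Y$ converges in law to $F(\eta)$, where

$$
F(y)=\sum_{|\pi|=s}\prod_{B\in\pi}y_B
$$

is a homogeneous polynomial of degree $s$ in $2^d-1$ variables. Put $\kappa=\max_{|y|=1}|F(y)|$.

We have $F(\eta)=|\eta|^sF(\eta/|\eta|)$, and the two factors are independent. The $L_{2M}$ norm of the second factor tends to $\kappa$. That of the first is at least $\|g\|_{2M}^s\ge(M/e)^{s/2}$. Moreover, for every $0<\kappa'<\kappa$,

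$$
P(|F(\eta)|>x)\ge P\big(|F(\eta/|\eta|)|>\kappa'\big)\,P\big(|g|>(x/\kappa')^{1/s}\big),
$$

and the first probability on the right is positive. Therefore

$$
\liminf_{M\to\infty}\frac{\|F(\eta)\|_{2M}}{M^{s/2}}\ge e^{-s/2}\kappa,\qquad\liminf_{x\to\infty}\frac{\log P(|F(\eta)|>x)}{x^{2/s}}\ge-\frac1{2\kappa^{2/s}}.
$$

In (1.5) and (1.6) let first $n\to\infty$, using (5.2), and then $M\to\infty$ or $x\to\infty$. We obtain

$$
K(d)\ge e^{-s/2}\kappa,\qquad L(d)\ge2\kappa^{2/s}. \tag{5.3}
$$

It remains to bound $\kappa$ from below. Let $k\ge1$ be an integer with $ks\le d$, and split $[d]$ into $ks$ non-empty pieces. Put $y_B=\binom{ks}k^{-1/2}$ if $B$ is a union of exactly $k$ pieces, and $y_B=0$ otherwise. Then $|y|=1$, and

$$
\kappa\ge F(y)=\frac{(ks)!}{s!\,(k!)^s}\binom{ks}k^{-s/2}. \tag{5.4}
$$

The bounds $(ks)!\ge(ks/e)^{ks}$, $k!\le k^k$, $s!\le s^s$ and $\binom{ks}k\le(es)^k$ give

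$$
\kappa\ge e^{-3d/2}s^{ks/2-s}.
$$

Choose $k=\lceil\log d\rceil$ and $s=\lfloor d/k\rfloor$. Then $ks\ge d-k$ and $s\ge cd/\log d$, while $s^s\le e^d$ and $s^{k/2}\le C^d$. Together with (5.3), this proves the lower bound in (1.10).

For (1.11) let $d\ge3$, $s=3$ and $k=\lfloor d/3\rfloor$. Since $\binom{2k}k\ge4^k/(2k+1)$ and $\binom{3k}k\le(27/4)^k$, relation (5.4) gives

$$
\kappa\ge\frac16\binom{2k}k\binom{3k}k^{-1/2}\ge\frac{(4/3)^{3k/2}}{6(2k+1)}.
$$

By (5.3), $L(d)\ge c\,d^{-2/3}(4/3)^{d/3}$. As $1.1^3<4/3$, this implies the lower bound in (1.11) for $d\ge3$. For $d=2$ it is enough to note that $L(2)\ge1$, which follows from (1.6) by letting $x\to0$. Theorem 2 is proved. ∎
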